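# A Rank Threshold for Spurious Local Minima in Subspace-Penalized and Bayesian Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace-penalized sparse learning (SPL) modifies multiple sparse Bayesian learning (M-SBL) in two ways. It projects the sensing matrix onto the noise subspace, and it replaces the log determinant by a Schatten-$p$ quasi-norm. We ask what signal rank removes the spurious local minima of these costs, and which modification lowers that rank. For an $m\times n$ Gaussian sensing matrix with $n$ proportional to $m$, and Gaussian sources, the transition occurs at rank of order $m/\log m$. If the sparsity $k$ satisfies $m/\log m\ll k\ll m$, then M-SBL and the $p\to0$ form of SPL have the same sharp threshold, $2\log\binom nm/\log m$. Just below it there are exponentially many spurious local minima. Above it there is no spurious stationary point, and every positive orbit of the standard iteration recovers the signal. A fixed exponent $p>0$ multiplies the required rank by at most $1-p/2$.

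**Keywords:** joint sparse recovery, M-SBL, subspace penalty, Schatten-$p$ norm, local minima, phase transition

## I. Introduction

In the multiple measurement vector problem, a matrix $X$ of rank $r$ with $k$ nonzero rows is to be recovered from $Y=AX$, where $A\in\mathbb R^{m\times n}$ and $m<n$. M-SBL [2] is among the most successful methods for this problem. Ye, Kim and Bresler [1] derived SPL from it and reported better recovery, including escape from initializations that trap M-SBL. Both costs are nonconvex. The analysis in [1] concerns global minimizers and convergence to critical points, which leaves open what other critical points exist.

The guarantees against spurious minima that we know of lie at the two ends of the range of ranks. Wipf and Rao [2] showed that the true solution is the only stable fixed point of M-SBL when the nonzero rows of $X$ are orthogonal, which forces $r=k$. For $r=1$, conditions for local minima were derived in [3], and spurious minima are absent if the nonzero entries have sufficiently different magnitudes [4]. Khanna and Murthy [5] removed the orthogonality assumption, but for the global optimizer of a constrained likelihood. The exact recovery guarantee for the rank-aware penalty of [6] concerns global minimizers at $r=k$.

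In this paper, we locate the transition between these two ends for Gaussian $A$ and Gaussian sources. More specifically, for $0\le p<2$ we show that SPL has no spurious stationary point above the rank
$$r_+=(2-p)\,\frac{\log\binom nm}{\log m}.$$
We also show that it has exponentially many spurious local minima in a wide range of ranks below
$$r_-=\frac{2-p}{1+p/2}\cdot\frac{\log\binom{n-k}m}{\log m}.$$
Both statements hold for M-SBL with $p=0$. In that case $r_-\sim r_+$ whenever $k=o(m)$. To our knowledge, neither a rank threshold nor global convergence at ranks $1<r<k$ was known for either method.

The traps come from hyperplanes that contain the data and nearly contain slightly more than $m$ columns of $A$. Counting them is related to finding the least singular value over all square submatrices of a Gaussian matrix, whose exponential rate was determined by Shmalo [7]. The same balance between entropy and small-ball probability appears here. We need it for rectangular submatrices, with all other columns kept away from the hyperplane.

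### A. Notation

Rows and columns of a matrix $Z$ are written $z^j$ and $z_j$, and $Z^I$, $Z_I$ are row and column submatrices. The norm $\|\cdot\|$ is Euclidean or spectral, and eigenvalues are listed in decreasing order. "Whp" means with probability tending to one as $m\to\infty$.

Throughout, $n/m\to\nu\in(1,\infty)$ and $r<k\le\kappa m$, where $\kappa=\kappa(\nu)>0$ is a sufficiently small constant. The entries of $A$ are i.i.d. $N(0,1)$. The matrix $X\in\mathbb R^{n\times r}$ has a fixed support $S$ of size $k$, and $X^S$ has i.i.d. $N(0,1/r)$ entries independent of $A$.

We use four standard facts. In the first two, $G$ is an $s\times t$ standard Gaussian matrix with $s\le t$.

- **(G1)** The singular values of $G$ lie within $\sqrt s+u$ of $\sqrt t$, except with probability $2e^{-u^2/2}$ [8].
- **(G2)** $\Pr(\sigma_{\min}(G)\le u)\le\big(eu\sqrt t/(t-s+1)\big)^{t-s+1}$ for $s\ge2$ [9, Prop. A.3].
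- **(G3)** For $c_i\ge0$ and independent standard normal $g_i$, the sum $\sum c_i(g_i^2-1)$ is at least $-2\|c\|\sqrt u$ and at most $2\|c\|\sqrt u+2\|c\|_\infty u$, each except with probability $e^{-u}$ [10].
- **(G4)** (Kashin's theorem, see [8].) Whp $\|z\|_1\ge c_0\sqrt m\|z\|$ for all $z\in\ker A$, where $c_0=c_0(\nu)>0$.

In particular, whp $\|A\|\le3\sqrt n$, $\|X\|\le3\sqrt{k/r}$ and $\|X\|_F^2\le2k$.

## II. M-SBL and SPL: A Review

### A. Algorithm Description

For $\gamma\ge0$, let $\Gamma=\operatorname{diag}(\gamma)$ and $\Sigma=A\Gamma A^T$. Almost surely, $\Sigma$ is invertible exactly on $\mathcal D=\{\gamma\ge0:\|\gamma\|_0\ge m\}$.

For SPL, let $Q$ be an orthonormal basis of $R(Y)^\perp$. For M-SBL, let $Q=\mathrm{Id}$ and $p=0$. Put $B=Q^TA$, $\Omega=B\Gamma B^T$ and $\beta=1-p/2$. The noiseless cost on $\mathcal D$ is
$$F(\gamma)=T+\operatorname{Tr}f(\Omega),\qquad T=\operatorname{Tr}(Y^T\Sigma^{-1}Y),$$
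where $f(t)=\frac2pt^{p/2}$ for $0<p<2$ and $f(t)=\log t$ for $p=0$. A positive constant in front of the second term can be absorbed by rescaling $\gamma$.

With $\Lambda=\Sigma^{-1}Y$, the signal estimate is $Z=Z(\gamma)=\Gamma A^T\Lambda$. It solves a weighted least squares problem:
$$Y^T\Sigma^{-1}Y=Z^T\Gamma^\dagger Z\preceq Z'^T\Gamma^\dagger Z'\quad\text{if }AZ'=Y,\ \operatorname{supp}Z'\subset\operatorname{supp}\gamma.\tag{1}$$

Define $v_j=\|a_j^T\Lambda\|$ and $w_j=(b_j^T\Omega^{-\beta}b_j)^{1/2}$. Then $\|z^j\|=\gamma_jv_j$ and $\partial_jF=w_j^2-v_j^2$. Since $r<k$, all $b_j$ are nonzero almost surely, so $w_j>0$. For both methods, the iteration described in [1] is
$$\gamma_j^+=\gamma_jv_j/w_j.\tag{2}$$
SPL with $p=0$ is the limiting update on which the experiments of [1] focus.

### B. Spurious Stationary Points

Almost surely, $X$ is the only solution of $AZ=Y$ with fewer than $m$ nonzero rows. Indeed, if $|I|<m$ and $S\not\subset I$, then $Y$ involves a column of $A$ independent of $A_I$. If $S\subset I$, uniqueness follows because $A_I$ is injective.

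We call $\gamma\in\mathcal D$ a *spurious stationary point* if it satisfies the Karush–Kuhn–Tucker conditions
$$v_j\le w_j\ \text{ for all }j,\qquad v_j=w_j\ \text{ if }\gamma_j>0.\tag{3}$$
Its estimate has at least $m$ nonzero rows. A *spurious local minimizer* is a local minimizer of $F$ on $\mathcal D$.

**Lemma II.1.** If $M$ has full row rank, then $t\mapsto\operatorname{Tr}f(Me^{\operatorname{diag}t}M^T)$ is convex.

*Proof.* For $p=0$ this is a well-known consequence of the Cauchy–Binet formula. For $p>0$, apply the Schatten–Hölder inequality $\|M_0M_1^T\|_{p/2}\le\|M_0\|_p\|M_1\|_p$ to $M_i=Me^{\operatorname{diag}(t_i)/2}$. ∎

For $p>0$, SPL is posed in [1] as the minimization of
$$g_{SPL}(Z)=\min_{\gamma\ge0}\ \operatorname{Tr}(Z^T\Gamma^{-1}Z)+\operatorname{Tr}f(\Omega)$$
subject to $AZ=Y$. The two formulations have the same traps.

**Lemma II.2.** For $p>0$, the map $\gamma\mapsto Z(\gamma)$ is a bijection from the spurious local minimizers onto the constrained local minimizers $Z\ne X$ of $g_{SPL}$.

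*Proof.* The inner objective is lower semicontinuous and coercive in $\gamma$. It increases in $\gamma_j$ when $z^j=0$, and is strictly convex in the logarithms of the other coordinates. So it has a unique minimizer $\gamma(Z)$, with the same support as $Z$. This minimizer is continuous in $Z$, by compactness and the upper semicontinuity of $g_{SPL}$.

If $\gamma$ satisfies (3), then $\gamma(Z(\gamma))=\gamma$ by convexity. If $Z\ne X$ is a local minimizer, it also minimizes the convex majorant obtained by freezing $\gamma(Z)$, so $Z(\gamma(Z))=Z$. The inequalities $g_{SPL}(Z(\gamma))\le F(\gamma)$ and $F(\gamma(Z))\le g_{SPL}(Z)$ now transfer local minimality in both directions. ∎

## III. The Landscape Above the Threshold

In this section we fix $\eta>0$ and assume $r\ge(1+\eta)r_+$. In particular, $r\ge cm/\log m$.

### A. Key Observation

Let $R=A_S^T\Sigma^{-1}A_S$ and $W^2=\sum_{j\in S}w_j^2$. Since $RX^S=A_S^T\Lambda$, condition (3) gives
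$$\|RX^S\|_F\le W,\qquad T=\langle X^S,RX^S\rangle\le\sqrt{2k}\,W.\tag{4}$$
Thus a spurious stationary point must put large weights on the true support. These could come from many moderately large eigenvalues of $R$, or from a few very large ones. The next two lemmas address these possibilities in turn. The second determines the constant in $r_+$.

### B. Uniform Spectral Estimates

**Lemma III.1.** Let $i_0=\lceil\log^3m\rceil$. Whp, $\sum_{i>i_0}\lambda_i(R)\le16T$ for all $\gamma\in\mathcal D$.

*Proof.* For fixed $A$ and $\gamma$, $T$ is a sum of independent variables $\lambda_i\chi_r^2/r$. Replace $\lambda_i$ by $\min(\lambda_i,\lambda_{i_0})$. If the new weights have sum $\tau$, their squares have sum at most $\tau^2/i_0$. By (G3), $\sum_{i>i_0}\lambda_i\le2T$ except with probability $e^{-ri_0/16}$. Whp this holds at all $(8n+1)^n$ points with coordinates in $\{2^i:|i|\le4n\}$.

For $\gamma>0$, the matrix $\Gamma A^T\Sigma^{-1}$ is a convex combination of the zero-padded inverses of the $m\times m$ submatrices of $A$ [11]. By (G2) and a union bound, whp $P=\Gamma A^T\Sigma^{-1}A$ has norm at most $e^n$ for every $\gamma>0$. Write $\bar u$ for the zero-padding of $u\in\mathbb R^S$. This bound has two consequences.

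First, $u^TRu=\min\{\sum z_j^2/\gamma_j:Az=A_Su\}$, with minimizer $P\bar u$. So capping all $\gamma_j$ at $16^n$ increases $R$ by at most $2^{-n}\mathrm{Id}$.

Second, $u^TR^{-1}u=\min\{\sum\gamma_jx_j^2:x\in R(A^T),\ x_S=u\}$. The minimizer is $P^T\overline{\Gamma_S^{-1}R^{-1}u}$. Neither it nor $R^{-1}-\Gamma_S$ depends on $\gamma_S$. Letting $\gamma_S\to\infty$ shows that its norm is at most $e^n\|u\|$. So raising all $\gamma_j$ to at least $16^{-n}$ increases $R^{-1}$ by at most $2^{-n}\mathrm{Id}$.

By continuity and homogeneity, assume $\gamma>0$ and $T=1$. Cap the coordinates, raise them, and round them up to powers of two. At the resulting grid point $T\le2$, and the $i$th eigenvalue is at least $\frac14\min(\lambda_i,2^n)$. Hence $\sum_{i>i_0}\min(\lambda_i,2^n)\le16$, which proves the claim. ∎

**Lemma III.2.** There is a constant $a\in(0,\frac1{2-p})$ such that the following holds whp. For every $\theta\in\mathbb R^m$ and every $Z$ with $AZ=Y$, the vector $x=A^T\theta$ satisfies
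$$\Delta:=\sum_j\|z^j\||x_j|+\sqrt m\,\|Y^T\theta\|\ \ge\ m^{1/2-a}\|x_S\|.$$

*Proof.* Choose $\delta>0$ and $a_1<a<1/(2-p)$ with $(1-\delta)(1+\eta)(2-p)a_1>1$. Set
$$\ell=\lceil(1-\delta)r\rceil,\qquad L=\lceil m/\log^2m\rceil,\qquad\sigma=(\log m)^{-3/\delta}.$$
Three events hold whp.

(i) *Every $D\subset S$ with $|D|\le\ell+L$ has $\sigma_{\min}(X^D)\ge\sigma$.* There are at most $(C\log m)^r$ sets of size $\ell+L$. By (G2), each fails with probability at most $(2e\sigma/\delta)^{\delta r/2}$.

(ii) *If $|I|\le m-L$ and $|S\setminus I|\ge\ell$, then $\|P^\perp_{A_I}Y\|_F^2\ge\sigma^2L\ell/2$.* Given $A_I$ and an $X$ satisfying (i), this variable stochastically dominates $\sigma^2\chi^2_{L\ell}$. Since $L\ell\gg n$, a union bound applies.

(iii) *Let $|J|=m-2L$ and $|S\setminus J|\ge\ell$, and let $U_J$ consist of the top $\ell$ left singular vectors of $X^{S\setminus J}$. Then $G_J=[A_J,\ A_{S\setminus J}U_J]$ has $\sigma_{\min}(G_J)\ge m^{1/2-a_1}$.* Given $X$, the matrix $G_J$ is standard Gaussian of size $m\times(m-2L+\ell)$. By (G2) it fails with probability at most $m^{-(a_1(1-\delta)-o(1))r}$. There are at most $\binom nme^{o(m)}$ sets $J$, so the choice of $a_1$ suffices.

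Now let $\|\theta\|=1$, $\tau=\sigma\sqrt{L\ell}/(5n)=m^{-o(1)}$ and $I=\{j:\|z^j\|\ge\tau\}$. Then $\|x_I\|_1\le\Delta/\tau$. After deleting its $L$ largest entries, any subvector of $x_I$ therefore has Euclidean norm at most
$$\Delta/(\tau\sqrt L)=m^{-1/2+o(1)}\Delta.\tag{5}$$

Suppose first that $|S\setminus I|<\ell$. Let $D$ consist of $S\setminus I$ and the positions of the $L$ largest entries of $x_{S\cap I}$. Then (5) bounds $\|x_{S\setminus D}\|$. Since $Y^T\theta=X^Tx$, event (i) gives
$$\sigma\|x_D\|\le\|Y^T\theta\|+\|X\|\|x_{S\setminus D}\|.$$
Hence $\|x_S\|\le m^{-1/2+o(1)}\Delta$, as required.

Suppose instead that $|S\setminus I|\ge\ell$. We have $\|P^\perp_{A_I}Y\|_F\le\|A\|\|Z^{I^c}\|_F\le3n\tau$, so (ii) forces $|I|>m-L$. Let $J$ index the $m-2L$ smallest entries of $x_I$. Then (5) bounds $\|x_J\|$, and
$$\sigma\|U_J^Tx_{S\setminus J}\|\le\|Y^T\theta\|+\|X\|\|x_J\|.$$
Thus $\|G_J^T\theta\|\le m^{-1/2+o(1)}\Delta$, and (iii) gives $\Delta\ge m^{1-a_1-o(1)}$. Since $\|x_S\|\le3\sqrt n$, the claim follows. ∎

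Taking $Z=Z(\gamma)$ and applying the Cauchy–Schwarz inequality, we obtain
$$m^{1/2-a}\|A_S^T\theta\|\le\sqrt{T\,\theta^T\Sigma\theta}+\sqrt m\,\|Y^T\theta\|.\tag{6}$$

### C. Absence of Spurious Stationary Points

**Theorem III.3.** Fix $0\le p<2$ and $\eta>0$, and assume $(1+\eta)r_+\le r<k\le\kappa m$. Then whp SPL has no spurious stationary point. With $p=0$, the same holds for M-SBL.

*Proof.* Suppose that $\gamma\in\mathcal D$ satisfies (3). Then $T=\sum\gamma_jw_j^2=\operatorname{Tr}\Omega^{1-\beta}$.

*M-SBL.* Here $T=m$ and $W^2=\operatorname{Tr}R$. Let $u$ be a top unit eigenvector of $R$, with eigenvalue $\lambda\le W^2$, and take $\theta=\Sigma^{-1}A_Su$. Then $\|A_S^T\theta\|=\theta^T\Sigma\theta=\lambda$, and $\|Y^T\theta\|\le W$ by (4). So (6) gives $\lambda\le2m^aW$.

By Lemma III.1, $W^2\le2i_0m^aW+16m$. Since $a<1/2$, we get $W\le5\sqrt m$. Then (4) gives $k\ge m/50$, a contradiction.

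*SPL.* Put $\rho=T/k$ and $R_Q=B_S^T\Omega^{-1}B_S\preceq R$. By (6),
$$\|R_Q\|=\max_{\theta\perp R(Y)}\frac{\|A_S^T\theta\|^2}{\theta^T\Sigma\theta}\le m^{2a}\rho.$$
Since $2a\beta<1$, Lemma III.1 and concavity give
$$\operatorname{Tr}R_Q^\beta\le i_0m^{2a\beta}\rho^\beta+k(16\rho)^\beta\le17k\rho^\beta.$$

Hölder's inequality in an eigenbasis of $\Omega$ shows that, for every $y$,
$$y^T\Omega^{-\beta}y\le\|y\|^{2-2\beta}(y^T\Omega^{-1}y)^\beta.\tag{7}$$
Sum (7) over $y=B_Su_i$, where the $u_i$ form an eigenbasis of $R_Q$. This yields $W^2\le17(9n)^{1-\beta}k\rho^\beta$. Together with (4), we find
$$W\le C_0\sqrt k\,\rho_0,\qquad T\le2C_0k\rho_0,\qquad\rho_0=m^{p/(2+p)},\tag{8}$$
where $C_0$ depends only on $\nu$. For $p=0$ this contradicts $T=m-r$.

Let $p>0$. Put $E=Z(\gamma)-X\ne0$ and $\Theta=\sum_{j\notin S}\gamma_jw_j^2\le T$. From $\langle E,A^T\Lambda\rangle=0$ and (3),
$$\Theta=\sum_{j\notin S}\|e^j\|w_j=-\langle E^S,A_S^T\Lambda\rangle\le C_0\sqrt k\,\rho_0\|E\|_F.\tag{9}$$

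We show that most weights outside $S$ are too large for (9). The matrix $\Omega^{p/2}=\sum\gamma_j\Omega^{-\beta/2}b_jb_j^T\Omega^{-\beta/2}$ is the sum of a matrix of rank at most $k$ and a positive semidefinite matrix of trace $\Theta$. With $h=k+\lceil2C_0k\rceil$, it follows from (8) that $\lambda_h(\Omega^{p/2})\le\rho_0$. If $\mathcal V$ is the span of the top $h$ eigenvectors, then
$$w_j^2\ge\rho_0^{-2\beta/p}\operatorname{dist}^2(b_j,\mathcal V)=\frac{\rho_0^2}m\operatorname{dist}^2(b_j,\mathcal V).$$

The matrix $B_{S^c}$ is standard Gaussian. For small $\kappa$, (G1) shows that whp every $2h$ of its columns have $\sigma_{\min}^2\ge m/2$. The squared distances of these columns to $\mathcal V$ then sum to at least $hm/2$. Hence fewer than $2h$ indices $j\notin S$ have $w_j<\rho_0/2$.

Finally, apply (G4) to $Ey$ for a standard Gaussian $y$, and average using $\mathbb E\|Ey\|\ge\sqrt{2/\pi}\|E\|_F$. This gives $\sum\|e^j\|\ge c_0\sqrt m\|E\|_F$. Therefore
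$$\Theta\ge\tfrac12\rho_0\big(c_0\sqrt m-\sqrt{k+2h}\big)\|E\|_F,$$
which contradicts (9) for small $\kappa$. ∎

### D. Global Convergence

A coordinate that is exactly zero stays zero under (2), so we consider orbits whose coordinates remain positive.

**Corollary III.4.** Under the assumptions of Theorem III.3, whp $Z(\gamma^{(t)})\to X$ along every positive orbit of (2).

*Proof.* Constants in this proof may depend on $A$ and $Y$. The estimates $Z(\gamma)$ are bounded by [11], and $w_j^2\ge c\|\gamma\|_\infty^{-\beta}$. Thus $\|\gamma^+\|_\infty\le C\|\gamma\|_\infty^{\beta/2}$, and the orbit is bounded. By (1),
$$T^+\le\sum\gamma_jv_jw_j\le(T\operatorname{Tr}\Omega^{1-\beta})^{1/2},$$
so $T$ is bounded too. Concavity of $\operatorname{Tr}f(\Omega)$ gives
$$F(\gamma)-F(\gamma^+)\ge d^2,\qquad d^2=\sum\gamma_j(v_j-w_j)^2.$$

Suppose that the orbit has a cluster point $\gamma^*\in\mathcal D$. We use the Łojasiewicz argument of [12]. Near $\gamma^*$, the cost is analytic in $u=\sqrt\gamma$, and both $\|\nabla_uF\|$ and $\|u^+-u\|$ are at most $Cd$. The Łojasiewicz inequality states that $|F-F^*|^{1-\alpha}\le C\|\nabla_uF\|$ near $\sqrt{\gamma^*}$, for some $\alpha\in(0,1)$. It follows that
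$$\|u^+-u\|\le C\big[(F-F^*)^\alpha-(F^+-F^*)^\alpha\big].$$
This bound telescopes, so the orbit converges to $\gamma^*$.

At the limit, $v_j=w_j$ whenever $\gamma_j^*>0$. Also $v_j\le w_j$ whenever $\gamma_j^*=0$, since otherwise $\gamma_j^{(t)}$ would eventually increase. This contradicts Theorem III.3.

So every cluster point has fewer than $m$ nonzero coordinates. As $\|z^j\|^2\le\gamma_jT$, every cluster point of the estimates has fewer than $m$ nonzero rows, and hence equals $X$. ∎

## IV. The Landscape Below the Threshold

In this section we fix $\eta\in(0,1)$ and assume
$$m/\log^2m\le r\le(1-\eta)r_-,\qquad r=o(k).\tag{10}$$
Let $a_*=\frac12+\frac p{2-p}$, so that $a_*r_-\log m=\log\binom{n-k}m$. Choose $\delta>0$ with $(1-\eta)(1+\delta)(a_*+\delta)<a_*$, and put
$$\varepsilon=m^{-a_*-\delta},\qquad g=1/\log m,\qquad L=\lceil\delta r\rceil,\qquad h=r+L.$$

We look for a hyperplane that contains $R(Y)$, lies within $\varepsilon$ of $m-1+L$ columns of $A$, and is at least $g$ away from all the others. If $\gamma$ is concentrated on the near columns, the far columns receive very large weights $w_j$. This will create a local minimum.

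### A. Counting Hyperplanes

For both methods, let $Q_0$ be an orthonormal basis of $R(Y)^\perp$ and let $G=Q_0^TA$. The matrix $G_{S^c}$ is standard Gaussian and independent of $(A_S,X)$. The rows of $G_S$ are independent standard Gaussian vectors in $\ker(X^S)^T$, which is a uniformly random subspace of dimension $k-r$.

Let $(y,y')$ be standard normal variables with correlation $q$. Put $u=(1-q^2)^{-1/2}$, $\pi_0=\Pr(|y|\le\varepsilon)$ and $\pi_1=\Pr(|y|\ge g)$. Then
$$\begin{aligned}\Pr(|y|\le\varepsilon,\ |y'|\le\varepsilon)&\le u\pi_0^2,\\ \Pr(|y|\le\varepsilon,\ |y'|\ge g)&\le\pi_0\pi_1,\\ \Pr(|y|\ge g,\ |y'|\ge g)&\le\pi_1^2+(u-1)(1-\pi_1)^2.\end{aligned}\tag{11}$$
The second bound is Šidák's inequality [13]. The other two follow from $\Pr(|y'|\le s\mid y)\le u\Pr(|y'|\le s)$.

The coordinates in $S$ are dependent. We compensate with the weight
$$\varphi(y)=\frac{\|y\|^r}{c_1}\mathbf 1\{\min_j|y_j|\ge g,\ \|y\|^2\le2k\},\qquad y\in\mathbb R^k,$$
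where $c_1=\mathbb E\chi_{k-r}^r$. Note that $\varphi\le e^{O(r)}$.

**Lemma IV.1.** Let $y=G_S^T\vartheta$ and $y'=G_S^T\vartheta'$ for fixed unit vectors with inner product $q$, where $|q|\le\frac12$. Then $\mathbb E\varphi(y)\sim\pi_1^k$, and uniformly in $q$,
$$\mathbb E\varphi(y)\varphi(y')\le(1+o(1))\,\pi_1^{2k}e^{o(k)q^2}.$$

*Proof.* The law of $(y,y')$ is rotation invariant, and its Gram matrix is Wishart with $k-r$ degrees of freedom. Compare it with $k$ independent normal pairs of correlation $q$, by dividing the Wishart densities [14].

The density ratio for $y$ alone is $c_1\|y\|^{-r}$. Since $\pi_1^k=e^{-o(k)}$, the first claim follows. By log-convexity of the gamma function, the ratio for the pair is at most
$$c_1^2\|y\|^{-r}\|y'\|^{-r}(1-t^2)^{-r/2},$$
where $t$ is the cosine of the angle between $y$ and $y'$.

Under the original law, $t^2>\frac12$ has probability at most $e^{-ck}$, so this event contributes $o(\pi_1^{2k})$. By (11), its complement contributes at most
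$$\pi_1^{2k}(1+Cg^2q^2)^k\,\tilde{\mathbb E}e^{rt^2}.$$
Here $\tilde{\mathbb E}$ refers to independent pairs conditioned on $|y_j|,|y_j'|\ge g$.

These pairs are uniformly subgaussian, with variances at least $\frac12$ and covariance at most $2|q|$ in absolute value. Bernstein's inequality gives $\tilde\Pr(|t|\ge8|q|+s)\le Ce^{-cks^2}$ for $0\le s\le1$. As $r=o(k)$, we get $\tilde{\mathbb E}e^{rt^2}\le(1+o(1))e^{Crq^2}$. ∎

Take disjoint sets $J,J_1\subset S^c$ with $|J|=m-r-1$ and $|J_1|=h$. Let $\theta$ be a unit normal of $[Y,A_J]$ with a random sign, and put $x=A^T\theta$ and $I=J\cup J_1$. Define
$$V_{J,J_1}=\varphi(x_S)\,\mathbf 1\{|x_j|\le\varepsilon\text{ on }J_1,\ |x_j|\ge g\text{ on }S^c\setminus I\},\qquad\mathcal N=\sum_{J,J_1}V_{J,J_1}.$$

**Lemma IV.2.** We have $\mathbb E\mathcal N\ge e^{cm}$ for some $c>0$, and $\mathcal N/\mathbb E\mathcal N\to1$ in probability.

*Proof.* Since $h=o(m)$, the first moment is $\binom{n-k}m\varepsilon^he^{o(m)}$. This is at least $e^{cm}$ by the choice of $\delta$.

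For the second moment, take two summands $V,V'$ and let $d=|J\setminus J'|$. Fix $\delta_1>0$ so small that each summand has at most $e^{cm/2}$ partners with $d<\delta_1m$. These pairs contribute at most $e^{cm/2+O(r)}\mathbb E\mathcal N=o((\mathbb E\mathcal N)^2)$.

Suppose $d\ge\delta_1m$, and condition on $G_{J\cap J'}$. In $Q_0$-coordinates, the two normals are independent and uniform in a space of dimension $d+1$. Their inner product $q$ has density proportional to $(1-q^2)^{(d-2)/2}$. Given the normals, the following are independent:

- the pair $(x_S,x_S')$, which is covered by Lemma IV.1;
- the pairs $(x_j,x_j')$ for $j\in S^c\setminus(J\cup J')$, which are covered by (11);
- the vectors $x_{J'\setminus J}$ and $x'_{J\setminus J'}$.

A $(d+1)\times d$ Gaussian matrix, conditioned on its normal, is a square Gaussian matrix in the normal's complement, reweighted by its absolute determinant. Hence each of the last two vectors has the law of $z/u$, where $z$ has density $\|z\|/\mathbb E\chi_d$ with respect to $N(0,\mathrm{Id}_d)$.

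Under $N(0,\mathrm{Id}_d)$, a constraint $|z_j|\le u\varepsilon$ has probability at most $u\pi_0$, and a constraint $|z_j|\ge ug$ has probability at most $\pi_1$. For $|q|\le\frac12$, each constrained coordinate has conditional second moment at most $1+o(1)$. The reweighting therefore costs a factor $1+o(1)$. Altogether,
$$\frac{\mathbb E[VV'\mid q]}{(\mathbb EV)^2}\le(1+o(1))\,u^{2h}(1+Cg^2q^2)^ne^{o(k)q^2}=(1+o(1))e^{o(m)q^2}.$$

For $|q|>\frac12$, drop the constraints involving $g$ and use $\varphi\le e^{O(r)}$. This bounds the same ratio by $e^{o(m)}u^{2h}$. Since $d\ge\delta_1m$ and $h=o(m)$, integration over $q$ gives at most $1+o(1)$. Chebyshev's inequality completes the proof. ∎

### B. Properties of a Typical Hyperplane

Fix $(J,J_1)$ with $V_{J,J_1}>0$. Then $|I|=m-1+L$, $|x_j|\le\varepsilon$ on $I$, and $|x_j|\ge g$ off $I$.

Let $\bar A$ and $\bar B$ be $A$ and $B$ with the direction $\theta$ projected out, each regarded as having one row fewer. Let $\Pi$ be the orthogonal projection onto $\ker\bar A_I$, which has dimension $L$. Put $Z_0=\bar A_I^\dagger Y$ and $\xi^2=\|Z_0\|_F^2/|I|$.

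**Lemma IV.3.** Whp, at least $e^{cm}$ distinct sets $I$ arise from pairs with $V_{J,J_1}>0$ that satisfy the following, uniformly over these pairs and over $j\in I$.

- **(R1)** $\sigma_{\min}(\bar A_I)\ge m^{1/2-o(1)}$, $\xi^2\asymp k/r$ and $\|Z_0\|^2\asymp m\xi^2/r=m^{o(1)}$.
- **(R2)** $\|z_0^j\|\sim\xi$, $\Pi_{jj}\sim L/m$, $\|\bar b_j\|^2\sim m$, and $\bar b_j^T(\bar B_I\bar B_I^T)^{-\beta}\bar b_j\sim\omega$ for a number $\omega\asymp m^{1-\beta}$.
- **(R3)** $\|x_I\|\asymp\varepsilon\sqrt h$, $\|\Pi x_I\|\sim\sqrt{L/m}\,\|x_I\|$, $\|Z_0^Tx_I\|\sim\xi\|x_I\|$ and $\|\Pi x_I\|_\infty=o(L/m)\|x_I\|$.
- **(R4)** For all diagonal $D$ with $\|D\|=O(1)$, we have $\|\Pi DZ_0\|_F=o(\|Z_0\|_F)$. If also $\|D\|_F^2=o(m)$, then $\|\Pi D\|=o(1)$.

*Proof.* Whp all singular values of $Y$ are of order $\sqrt{mk/r}$. Work on this event. Under the law weighted by $V_{J,J_1}$, the entries of $x_{J_1}$ are independent normals conditioned to $[-\varepsilon,\varepsilon]$. So the first part of (R3) holds with probability $1-o(1)$.

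Now condition on $A_S$, $X$, $\theta$ and $x$, which determine $V_{J,J_1}$. The law of $\bar A_I$ is Gaussian, reweighted by the absolute determinant of a square block of order $m-r-1$. The normalized weight has second moment $\prod_{i<m-r}i/(\mathbb E\chi_i)^2\le m$, because $(\mathbb E\chi_i)^2\ge i^2/(i+1)$. By the Cauchy–Schwarz inequality, it suffices to prove the remaining claims for a standard Gaussian $\bar A_I$, with failure probability $O(m^{-2})$.

If $U$ is an orthonormal basis of $R(Y)$, the inverse of $U^T(\bar A_I\bar A_I^T)^{-1}U$ is Wishart with $r+L$ degrees of freedom [14, Thm. 3.2.11]. So (G1) gives (R1).

Let $H$ be any of $Z_0Z_0^T$, $\Pi$, $\bar B_I^T\bar B_I$ and $\bar B_I^T(\bar B_I\bar B_I^T)^{-\beta}\bar B_I$. Its law is invariant under orthogonal conjugation, and $\operatorname{Tr}H/\|H\|\ge cr$. By (G3) and polarization, for fixed unit vectors $y,y'$,
$$y^THy'=(y^Ty'+o(1))\operatorname{Tr}H/|I|,$$
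except with probability $O(m^{-3})$. This gives (R2) and (R3).

Given $Z_0$, the range of $\Pi$ is distributed as that of $P_{Z_0}^\perp G'$, where $G'$ is an $|I|\times L$ Gaussian matrix. We have $\sigma_{\min}(P_{Z_0}^\perp G')\ge\sqrt m/2$. For a diagonal sign matrix $D$, the function $\|G'^TP_{Z_0}^\perp DZ_0\|_F$ is $\|Z_0\|$-Lipschitz in $G'$, with mean at most $\sqrt L\|Z_0\|_F$. Gaussian concentration, a union bound over signs and convexity give
$$\sup_{\|D\|\le1}\|\Pi DZ_0\|_F\le2\sqrt{L/m}\,\|Z_0\|_F+C\|Z_0\|=o(\|Z_0\|_F).$$

Unconditionally, the range of $\Pi$ is uniform. So (G1) and a union bound give $\|\Pi_E\|^2\le C(L+|E|\log(2em/|E|))/m$ for all $E\subset I$. Apply this to the set where $|D_{jj}|$ exceeds a slowly vanishing level. This proves (R4).

By Markov's inequality and Lemma IV.2, whp the pairs satisfying (R1)–(R4) have total weight at least $\frac12\mathbb E\mathcal N$. Each weight is at most $e^{O(r)}$, and each $I$ arises from at most $e^{o(m)}$ pairs. ∎

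### C. Construction of Local Minimizers

**Theorem IV.4.** Fix $0\le p<2$ and $\eta\in(0,1)$, and assume (10) and $k\le\kappa m$. Then whp SPL has at least $e^{cm}$ spurious local minimizers, for a constant $c>0$. With $p=0$, the same holds for M-SBL.

*Proof.* Take $(\theta,I)$ from Lemma IV.3. Define $\gamma_0$ by $\gamma_0^{2-\beta}\omega=\xi^2$, so that $\gamma_0=m^{-p/(2+p)+o(1)}$. Put
$$\rho=\xi^2/\gamma_0\asymp(m\gamma_0)^{p/2},\qquad\mu=m^{-\frac p{2+p}-\frac p{2-p}-\delta}.$$
For a large constant $K$, let $\gamma$ minimize $F$ on the compact set
$$\mathcal K=\Big\{\gamma\ge0:\ \gamma_0/K\le\gamma_j\le K\gamma_0\text{ on }I,\ \ \sum_{j\notin I}\gamma_jx_j^2\le\mu\Big\}.$$
By (R1) and (R3), $\sigma_{\min}(A_I)\ge m^{-O(1)}$, so $\mathcal K\subset\mathcal D$. Off $I$ we have $\gamma_j\le\mu/g^2\le m^{-\delta+o(1)}\gamma_0$.

We show that only nonnegativity constraints can be active at $\gamma$. Write $Z=Z(\gamma)$, $D=\gamma_0\Gamma_I^{-1}$ and $\Lambda=\bar\Lambda+\theta\lambda^T$, where $\theta^T\bar\Lambda=0$.

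*Step 1: Norm bounds.* The matrix
$$Z_1=Z_0-\Pi x_Ix_I^TZ_0/\|\Pi x_I\|^2$$
satisfies $A_IZ_1=Y$. By (R1) and (R3), the correction has rank one and norm $O(\|Z_0\|)$. So (1) gives $\|Z^I\|=O(\|Z_0\|)$ and $\|Z^{I^c}\|\le m^{-\delta/2+o(1)}$. Consequently,
$$(\mathrm{Id}-\Pi)Z^I=\bar A_I^\dagger(Y-\bar A_{I^c}Z^{I^c})=Z_0+E,\qquad\|E\|=o(1).\tag{12}$$

The definition of $Z$ gives $DZ^I=\gamma_0(A_I^T\bar\Lambda+x_I\lambda^T)$. Applying $\Pi$,
$$\Pi DZ^I=\gamma_0\Pi x_I\lambda^T,\qquad\text{so}\qquad\gamma_0\|\Pi x_I\|\|\lambda\|=O(\|Z_0\|).\tag{13}$$
It follows that $\|A_I^T\bar\Lambda\|\le m^{o(1)}/\gamma_0$. By (R1),
$$\|a_j^T\bar\Lambda\|\le m^{o(1)}/\gamma_0\quad\text{for all }j.\tag{14}$$

Equations (12) and (13) also give $\Pi D\Pi Z^I=\gamma_0\Pi x_I\lambda^T-\Pi D(Z_0+E)$. By (R4), the right side has Frobenius norm $o(\|Z_0\|_F)$. Since $D\succeq\mathrm{Id}/K$,
$$\|Z^I-Z_0\|_F=o(\|Z_0\|_F).\tag{15}$$

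*Step 2: Most coordinates of $\gamma_I$ are close to $\gamma_0$.* Write $\gamma_j=\gamma_0e^{t_j}$ on $I$. We compare $\gamma$ with the point $\gamma_0\mathbf 1_I\in\mathcal K$. By (15), (R2) and (1),
$$T(\gamma)\ge\rho\sum_{j\in I}e^{-t_j}-o(m\rho),\qquad T(\gamma_0\mathbf 1_I)\le\|Z_1\|_F^2/\gamma_0=\rho|I|+o(m\rho).$$

Let $\Phi(t)=\operatorname{Tr}f(\bar B_I\Gamma_I\bar B_I^T)$. On $\mathcal K$ we have $\operatorname{Tr}f(\Omega)=\Phi(t)+o(m\rho)$, for two reasons. By (R1), the columns outside $I$ change $\bar B_I\Gamma_I\bar B_I^T$ by a factor $1+o(1)$ in the semidefinite order. By interlacing, restoring the direction $\theta$ adds a quantity between $f(\lambda_{\min}(\Omega))$ and $f(\lambda_{\max}(\Omega))$, which is $O(\rho\log m)$.

By (R2), $\partial_j\Phi(0)\sim\gamma_0^{1-\beta}\omega=\rho$. Lemma II.1 then gives $\Phi(t)\ge\Phi(0)+\rho\sum t_j-o(m\rho)$. Minimality of $\gamma$ yields $\sum_I(e^{-t_j}+t_j-1)=o(m)$, and therefore $\|D-\mathrm{Id}\|_F^2=o(m)$.

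*Step 3: The constraints on $I$ are inactive.* By (13),
$$\Pi Z^I=\Pi(\mathrm{Id}-D)Z^I+\gamma_0\Pi x_I\lambda^T.$$
The $j$th row of this matrix has norm at most
$$\sqrt{\Pi_{jj}}\,\|\Pi(\mathrm{Id}-D)\|\|Z^I\|+\gamma_0\|\Pi x_I\|_\infty\|\lambda\|=o\big(\sqrt{L/m}\,\|Z_0\|\big)=o(\xi),$$
by Step 2 and (R2)–(R4). With (12), this shows that $\|z^j\|\sim\xi$ for every $j\in I$.

If $\gamma_j=K\gamma_0$, then $v_j\ge w_j$. Since $\|\Omega\|\le9nK\gamma_0$,
$$\|z^j\|^2\ge\gamma_j^2\|b_j\|^2\|\Omega\|^{-\beta}\ge cK^{2-\beta}\xi^2.$$
If $\gamma_j=\gamma_0/K$, then $v_j\le w_j$. By (7) and $b_j^T\Omega^{-1}b_j\le1/\gamma_j$,
$$\|z^j\|^2\le\gamma_j^{2-\beta}\|b_j\|^{2-2\beta}\le CK^{\beta-2}\xi^2.$$
The constants $c$ and $C$ do not depend on $K$, so both cases are impossible for large $K$.

*Step 4: The remaining constraint is inactive.* Suppose that $\sum_{j\notin I}\gamma_jx_j^2=\mu$. Since $\gamma_0m\varepsilon^2=o(\mu)$, we have $\theta^T\Sigma\theta\le2\mu$. The identity $\theta^TAZ=0$ reads
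$$\mu\lambda^T=-x_I^TZ^I-\sum_{j\notin I}\gamma_jx_ja_j^T\bar\Lambda.$$
By (14) and $|x_j|\ge g$, it gives $\|\lambda\|\le m^{o(1)}(\varepsilon\sqrt m/\mu+1/\gamma_0)$.

Pick $j\notin I$ with $\gamma_j>0$. This coordinate can be decreased within $\mathcal K$, so
$$w_j\le v_j\le\|a_j^T\bar\Lambda\|+|x_j|\|\lambda\|.$$
As $\theta\in R(Q)$, the Cauchy–Schwarz and Jensen inequalities give $w_j\ge|x_j|(\theta^T\Sigma\theta)^{-\beta/2}$. Combining these bounds,
$$1\le m^{o(1)}\big(\varepsilon\sqrt m\,\mu^{\beta/2-1}+\mu^{\beta/2}/\gamma_0\big).$$
By the choice of $\varepsilon$ and $\mu$, both terms in parentheses are $m^{-\delta\beta/2+o(1)}$. This is a contradiction.

Thus $\gamma$ is a local minimizer of $F$ on $\mathcal D$. Its $m-1+L$ largest coordinates are indexed by $I$, so distinct sets give distinct minimizers. ∎

### D. Comparison of SPL with M-SBL

If $k=o(m)$, then $\log\binom{n-k}m\sim\log\binom nm$. Theorems III.3 and IV.4 then combine as follows.

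**Corollary IV.5.** Assume $m/\log m\ll k\ll m$ and $r\log m/\log\binom nm\to\varrho\in(0,\infty)$. Then the following holds whp.

| Cost | Exponentially many spurious local minimizers | No spurious stationary point |
|---|---|---|
| M-SBL | $\varrho<2$ | $\varrho>2$ |
| SPL, $p=0$ | $\varrho<2$ | $\varrho>2$ |
| SPL, $0<p<2$ | $\varrho<(2-p)/(1+p/2)$ | $\varrho>2-p$ |

For example, let $1<\varrho<2$. On the same data, nuclear-norm SPL ($p=1$) recovers $X$ along every positive orbit, while M-SBL and log-determinant SPL each have exponentially many traps.

## V. Conclusion

We showed that the spurious local minima of M-SBL and SPL disappear at rank of order $m/\log m$, and found the sharp constant for both log-determinant costs when $m/\log m\ll k\ll m$. For Gaussian sources, the noise-subspace projection alone does not move this threshold. A positive Schatten exponent lowers it, and this advantage is lost in the limit $p\to0$ favored in [1].

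The results have several limits. For $p>0$, the two constants differ by the factor $1+p/2$. For $k$ proportional to $m$, they differ by a further factor $1+O(k/m)$. The construction of traps assumes (10), and it does not show that a particular initialization is attracted to one. Noisy data and ill-conditioned sources, where the projection may matter more, are not treated.
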